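# The Minimax Limiting Regret of Empirical Bayes Survival Estimation with Arbitrary Priors and Censored Observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The survival functions of many groups are drawn from an unknown prior. In each group, $n$ subjects are observed under independent right censoring with a common distribution $G$. The loss is squared error integrated against a finite measure $w$ on $\{t:G(t)<1\}$. We determine how closely the Bayes risk can be approached as the number of groups tends to infinity. With no censoring and no restriction on the prior, the minimax limiting regret is exactly $\|w\|/\{4(1+\sqrt n)^2\}$, which is the minimax risk when there are no other groups at all. Censoring can make it much smaller. If a fraction at least $s\in[0,1)$ of every population is known to outlive the follow-up, the minimax limiting regret is within universal constant factors of
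$$(1-s)^{n+2}\,\sup_t\frac{w(0,t]}{n\{1+nG(t)\}}.$$
The lower bound uses priors built by secret sharing. The upper bound uses procedures that delete censored subjects and extrapolate.

*Keywords:* Empirical Bayes nonparametric estimation; Censoring; Identifiability; Minimax regret; Cure fraction; Secret sharing

## 1. INTRODUCTION

The aim of the empirical Bayes approach of Robbins (1956) is to use many similar small data sets to do as well as a statistician who knows the prior. For distribution and survival functions this has been achieved within conjugate families. Korwar and Hollander (1976) and Susarla and Van Ryzin (1978) used Dirichlet process priors. Hong, Kim and Jung (2001) used the beta processes of Hjort (1990) and allowed the prior sample size to be unknown. They also pointed out that identifiability depends on the size of the groups. We ask what can be achieved when no form is assumed for the prior.

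Two lines of work bear on this question. Firstly, Johns (1957) and Ignatiadis, Saha, Sun and Muralidharan (2023) regress one observation in a group on the others. Without a model for the prior, this attains the Bayes risk for $n-1$ observations. It leaves open how much of the value of the last observation can be recovered. Secondly, the Bayes rule for all $n$ observations is not identified even for binomial data (Robbins, 1964). There the loss is very small: Skibinsky (1968) bounded it by $2^{-n}$. Li and Yang (2026) found the exact exponential rate of the binomial regret and extended the bound $2^{-n}$ to monotone binary regression. Both lines suggest that the unidentified part of the Bayes rule is negligible.

We show that for arbitrary priors it can be the whole risk, and we find how its size depends on censoring. Groups have a common size $n$, censoring is independent with distribution $G$, and squared error is weighted by a finite measure $w$ on $\{G<1\}$. The limiting regret is the excess over the Bayes risk as the number of groups grows with the prior held fixed.

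(i) Without censoring, the minimax limiting regret over all priors equals the minimax risk based on the current group alone (Theorem 4.1(c)). The obstruction occurs everywhere. Over any weak neighbourhood of any prior, the minimax limiting regret is at least the Bayes risk of that prior (Theorem 3.2).

(ii) With censoring, the minimax limiting regret has the order displayed in the abstract, uniformly in $n$, $G$, $w$ and $s$ (Theorem 4.1(a)). For $s=0$ and a single time $t$, the order is $1/[n\{1+nG(t)\}]$. Thus any fixed positive value of $G(t)$ changes $n^{-1}$ into $n^{-2}$. For this loss we also obtain the exact asymptotic constant as $n\to\infty$ and $G(t)\to0$.

(iii) A procedure that uses only a median $u$ of $G$ has limiting regret at most $4\|w\|\,\mathrm E\exp\{-nS(u)/64\}$ under every prior, where $S$ is the random survival function (Theorem 4.3). There are priors for which this bound is exponentially small while averaged leave-one-out regression loses at least a constant times $n^{-3/2}$ (Remark 4.1).

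Censoring does not make estimation more accurate. It reduces the advantage of the statistician who knows the prior.

The regression device in Lemma 2.1 is that of Johns (1957). The additive sharing scheme in Lemma 3.1 is standard in cryptography (Benaloh and Leichter, 1990), and the link between secret sharing and polynomial approximation is developed by Bogdanov, Ishai, Viola and Williamson (2016). The new step in the lower bound is to share a shifted posterior quantile of the parameter. The following binomial problem governs the answer.

**Definition 1.1.** *For $0<\gamma\le1$, let*
$$V_n(\gamma)=\min_{d\in[0,1]^{n+1}}\ \max_{0\le p\le1}\ \sum_{y=0}^n\binom ny(\gamma p)^y(1-p)^{n-y}(d_y-p)^2. \tag{1.1}$$

**Theorem 1.1.** (Hodges and Lehmann (1950)) $V_n(1)=1/\{4(1+\sqrt n)^2\}$.

**Remark 1.1.** The minimax risk for estimating a distribution function from $n$ uncensored observations under our loss is $\|w\|V_n(1)$, where $\|w\|$ is the total mass of $w$ (Phadia, 1973).

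Section 2 sets up the decision problem. Section 3 constructs indistinguishable priors and proves the lower bounds. Section 4 gives the procedures and the main theorem, and Section 5 contains some remarks.

## 2. THE EMPIRICAL BAYES DECISION PROBLEM

Let $F_1,F_2,\dots$ be iid random distributions on $(0,\infty)$ with law $\Pi$, and let $S_j=1-F_j$. Given $F_j$, the lifetimes $X_{ji}$ in group $j$ are iid $F_j$. We observe $Z_{ji}=(T_{ji},\Delta_{ji})$, where $T_{ji}=\min\{X_{ji},C_{ji}\}$ and $\Delta_{ji}=1\{X_{ji}\le C_{ji}\}$. The following conditions hold throughout.

**(C1)** Every group has $n\ge1$ subjects.

**(C2)** The $C_{ji}$ are iid $G$ and independent of everything else. Here $G$ is a distribution on $(0,\tau]$, $\tau<\infty$, and $G(t)<1$ for $t<\tau$.

**(C3)** The weight $w$ is a finite measure on $(0,\tau)$.

For $0\le s<1$, let $\mathcal P_s$ be the class of priors under which $S_j(\tau)\ge s$ a.s. Thus $\mathcal P_0$ contains all priors.

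**Remark 2.1.** (a) An increasing change of time scale covers $\tau=\infty$, in which case $S_j(\tau)$ is a cure fraction. The uncensored problem corresponds to $G=\delta_\tau$, the point mass at $\tau$, with all lifetimes in $(0,\tau)$.

(b) No continuity is assumed of $F_j$, $G$ or $w$. If the hazard rates are a.s. bounded by a constant $h$ on $(0,\tau]$, then $\Pi\in\mathcal P_s$ with $s=e^{-h\tau}$.

We drop the group index in the current, $(m+1)$th, problem. Its data are $Z=(Z_1,\dots,Z_n)$, and its Bayes estimator is $\widetilde S(t)=\mathrm E(S(t)\mid Z)$. A *procedure* is a sequence of estimators $\widehat S_m$ based on $Z$ and the $m$ past groups. We may assume that their values lie in $[0,1]$.

Under the loss $\int(\widehat S_m-S)^2dw$, let $r(\Pi)$ be the Bayes risk. By orthogonality, the excess of the risk of $\widehat S_m$ over $r(\Pi)$ is
$$R_m(\Pi)=\int \mathrm E\{\widehat S_m(t)-\widetilde S(t)\}^2dw(t). \tag{2.1}$$
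The *minimax limiting regret* over a class $\mathcal P$ is
$$\rho_n(\mathcal P)=\inf_{\{\widehat S_m\}}\ \sup_{\Pi\in\mathcal P}\ \limsup_{m\to\infty}R_m(\Pi), \tag{2.2}$$
where the procedure may depend on $n$, $G$, $w$ and $\mathcal P$. The limit is taken before the supremum. Hence $\rho_n(\mathcal P)=0$ whenever some procedure is asymptotically optimal on $\mathcal P$ in the sense of Robbins.

For $A\subset\{1,\dots,n\}$, write $Z_A=(Z_i)_{i\in A}$. Using a regular conditional distribution of $F$, define the moments
$$M(u_1,\dots,u_k\mid Z_A)=\mathrm E\{S(u_1)\cdots S(u_k)\mid Z_A\}.$$
Given $F$, a subject is censored in $dc$ with probability $S(c)G(dc)$. So on the event that all subjects in a fixed set $I$ are censored, the law of $Z$ is
$$\mathrm P(Z_{I^c}\in dz)\,M(c_I\mid z)\prod_{i\in I}G(dc_i), \tag{2.3}$$
and
$$\widetilde S(t)=\frac{M(t,T_I\mid Z_{I^c})}{M(T_I\mid Z_{I^c})}. \tag{2.4}$$
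The denominator is a.s. positive.

Call a moment *available* if $|A|+k\le n$ and each $u_l$ is either a fixed time with $G(u_l-)<1$ or the time of a censored subject outside $A$, no subject being used twice. The numerator of (2.4) has one factor too many to be available.

**Lemma 2.1.** *Every available moment has an estimator, depending on neither $\Pi$ nor $G$, whose error tends to zero in probability as $m\to\infty$, for every $\Pi$.*

**Proof.** First let the times be fixed. The variable
$$W_{ji}(u)=1\{X_{ji}>u,\ C_{ji}\ge u\}=1\{T_{ji}>u\}+1\{T_{ji}=u,\ \Delta_{ji}=0\}$$
is observable. For distinct $i_1,\dots,i_k\notin A$, the regression of $\prod_lW_{ji_l}(u_l)$ on $(Z_{ji})_{i\in A}$ is
$$M(u_1,\dots,u_k\mid\cdot)\prod_l\{1-G(u_l-)\}.$$
Take nested finite partitions of the sample space of $Z_A$ that generate its Borel sets, the $m$th having $K_m=o(m)$ cells. Average the response over the past groups falling in the cell of $Z_A$, with value zero if there are none. This differs from the conditional mean given the cell by $O(K_m/m)$ in mean square. By martingale convergence, it is consistent for the regression.

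If $\mathrm ES(u_l)>0$, the Kaplan–Meier estimator based on the first subject of each past group is consistent for $\mathrm ES(u_l)$, because $\mathrm P(T_{j1}\ge u_l)>0$ (Gill, 1980). Dividing it by $m^{-1}\sum_jW_{j1}(u_l)$ gives a consistent estimator of $1/\{1-G(u_l-)\}$. Multiply the regression estimator by these $k$ ratios, and report zero if a denominator vanishes. If some $\mathrm ES(u_l)=0$, both the estimator and the moment are a.s. zero.

Finally, $G(c-)<1$ for $G$-almost all $c$. The joint law of $Z_A$ and the times of censored subjects outside $A$ is bounded by $\mathrm P(Z_A\in dz)\prod G(dc_i)$. Dominated convergence therefore extends the result to these random times. □

A *moment rule* $D(t)\in[0,1]$ is a measurable function of $t$, $Z$ and finitely many available moments that is a.s. continuous in the moments at their true values. Put
$$e_D(t)=\mathrm E\{D(t)-\widetilde S(t)\}^2.$$
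Substituting the estimators of Lemma 2.1 turns a moment rule into a procedure. By bounded convergence, this procedure satisfies
$$\lim_{m\to\infty}R_m(\Pi)=\int e_D(t)\,dw(t). \tag{2.5}$$

Two further lemmas will be needed.

**Lemma 2.2.** *Let $0\le g<1$.*

*(a) $V_n(1-g)\ge2^{-12}/\{n(1+ng)\}$.*

*(b) If $n\to\infty$ and $g\to0$, then $nV_n(1-g)\sim\max_p\,p(1-p)(1-gp)^n$.*

**Proof.** (a) Let $p_0=1/\{8(1+ng)\}$, $h=\frac14\sqrt{p_0/n}$ and $p_1=p_0+h$. Then $p_1\le2p_0\le1/4$. Let $f_0,f_1$ be the weights in (1.1) at $p_0,p_1$. Each has total mass at most one, and $\sum_y\sqrt{f_0f_1}=a^n$, where
$$a=(1-g)\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}\ \ge\ 1-\frac{h^2}{4p_0}-2gp_0\ \ge\ 1-\frac1{2n}.$$
Averaging over the two points and using the Cauchy–Schwarz inequality,
$$V_n(1-g)\ge\frac{h^2}4\sum_y\min(f_0,f_1)\ge\frac{h^2}{8}a^{2n}\ge\frac{h^2}{32}.$$

(b) Let $\gamma=1-g$ and $p'=\gamma p/(1-gp)$. The sum in (1.1) equals $(1-gp)^n\mathrm E(d_Y-p)^2$ with $Y\sim\mathrm{Bin}(n,p')$. Let $p_*$ attain the maximum in the statement. That maximum is of order $1/(1+ng)$, which is much larger than $1/n$. In particular $np_*\to\infty$.

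For the upper bound take $d_y=y/n$. Then use $p'(1-p')\le p(1-p)/\gamma$, $|p-p'|\le gp$ and $(gp)^2(1-gp)^n\le4/n^2$.

For the lower bound restrict $p$ to $[(1-\varepsilon)p_*,p_*]$, where $(1-gp)^n\ge(1-gp_*)^n$. The Fisher information of $Y$ about $p$ is at most $n/\{\gamma p(1-p)\}$. The van Trees inequality (Gill and Levit, 1995), with the squared cosine prior on this interval, gives
$$\max_p\mathrm E(d_Y-p)^2\ge\left[\frac n{\gamma(1-\varepsilon)p_*(1-p_*)}+\frac{4\pi^2}{\varepsilon^2p_*^2}\right]^{-1}.$$
The second term is negligible relative to the first. Let $n\to\infty$ and then $\varepsilon\to0$. □

Define
$$\kappa_n=\sup_{0<t<\tau}\frac{w(0,t]}{1+nG(t)},\qquad q(t)=\int_{(0,t]}S\,dG. \tag{2.6}$$
Thus $q(t)$ is the probability, given $F$, that a subject is censored by time $t$.

**Lemma 2.3.** *We have $\|w\|\le2n\kappa_n$, and $\int S(1-q)^n\,dw\le2\kappa_n$ for every $F$.*

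**Proof.** Every initial subinterval $J$ of $(0,\tau)$ satisfies $w(J)\le\kappa_n\{1+nG(J)\}$. This gives the first claim. The function $S(1-q)^n$ is nonincreasing with values in $[0,1]$, so its upper level sets are initial intervals. Integrating over the levels,
$$\int S(1-q)^ndw\le\kappa_n\Big\{1+n\int(1-q)^ndq\Big\}\le\kappa_n\Big(1+\frac n{n+1}\Big).$$
The last inequality allows jumps of $q$, because $q$ is right continuous. □

## 3. INDISTINGUISHABLE PRIORS AND THEIR PROPERTIES

In this section we construct priors that give the same law to a group but have very different Bayes estimators.

Let $\mathcal L$ be a finite set of at least $n$ labels, and let $J_\ell$, $\ell\in\mathcal L$, be disjoint open intervals in $(0,\tau)$. A point of $J_\ell$ is said to have label $\ell$. Let $P_1,\dots,P_K$ be probability vectors on $\mathcal L$, and let $\pi$ be a probability vector on $\{1,\dots,K\}$. Assume that all their entries are positive and rational.

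**Lemma 3.1.** *There are an integer $Q$ and, for each key $a\in\mathbb Z_Q$, a random pair $(\xi,F)$ taking finitely many values, such that $\xi\sim\pi$ and $F(J_\ell)=P_\xi(\ell)$ for all $\ell$. A sample $X=(X_1,\dots,X_n)$ from $F$ has the following properties.*

*(a) The law of $X$ does not depend on $a$.*

*(b) When the $n$ labels are distinct, $\xi$ is a function of $(a,X)$.*

*(c) If $a$ is drawn uniformly, then $X$ and $\xi$ are conditionally independent given the labels.*

**Proof.** For each $n$-element set $A\subset\mathcal L$, let
$$\pi(k\mid A)\ \propto\ \pi_k\prod_{\ell\in A}P_k(\ell).$$
Let $Q$ be a common denominator of all these probabilities. For each $A$, partition $\mathbb Z_Q$ into blocks $B_{A,k}$ of sizes $Q\pi(k\mid A)$.

Draw $\xi\sim\pi$. Given $\xi$, and independently for each $A$, draw $\eta_A$ uniformly from $B_{A,\xi}$. Then draw shares $(\omega_{A,\ell})_{\ell\in A}$ uniformly from the solutions in $\mathbb Z_Q^A$ of
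$$\sum_{\ell\in A}\omega_{A,\ell}=\eta_A+a. \tag{3.1}$$
For each $\ell$, encode the vector $(\omega_{A,\ell})_{A\ni\ell}$ as a point $x_\ell\in J_\ell$ by a fixed injection. Put
$$F=\sum_\ell P_\xi(\ell)\,\delta_{x_\ell}.$$

Observing $X$ amounts to observing its labels and the shares attached to them. Given $\xi$, the labels are independent of the shares. Let $A_0$ be the set of observed labels. If $A\ne A_0$, only a proper subset of the shares belonging to $A$ is seen. All such shares are independent and uniform, whatever the values of $a$, $\xi$ and the $\eta_A$. If two labels coincide, this accounts for every observed share.

If the labels are distinct, the shares belonging to $A_0$ are also seen, and they are uniform subject to (3.1). Given the labels, $\xi$ has law $\pi(\cdot\mid A_0)$, so $\eta_{A_0}$ is uniform on $\mathbb Z_Q$. Thus, given the labels, all observed shares are independent and uniform for every $a$. This proves (a).

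Knowing $a$, one recovers $\eta_{A_0}$ from (3.1), and its block determines $\xi$. This proves (b).

If $a$ is uniform, then $\eta_{A_0}+a$ is uniform given $\xi$ and the labels. All observed shares are then independent and uniform given $\xi$ and the labels, which proves (c). □

By (a), the past groups carry no information about the key. Even exact knowledge of the law of a group would carry none.

**Theorem 3.1.** *For $0\le s<1$,*
$$\rho_n(\mathcal P_s)\ \ge\ (1-s)^{n+2}\sup_{0<t<\tau}w(0,t]\,V_n(1-G(t)). \tag{3.2}$$
*For $s=0$, the bound holds already over priors with all lifetimes in $(0,\tau)$.*

**Proof.** Write $\bar G=1-G$. For a prior $\pi$ on finitely many points $p_1,\dots,p_K$, let $Y\sim\mathrm{Bin}(n,p_\xi)$ given $\xi\sim\pi$. The Bayes value of the problem (1.1) is
$$V(\pi,\gamma)=\mathrm E\{\gamma^Y\operatorname{Var}(p_\xi\mid Y)\}.$$
The risk in (1.1) is jointly continuous on a compact set and convex in $d$. The minimax theorem therefore gives $V_n(\gamma)=\sup_\pi V(\pi,\gamma)$. By continuity we may restrict to positive rational weights and rational $p_k\in(0,1)$.

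Fix such a $\pi$, a time $t$, and $0<\varepsilon<\min(t,\tau-t)$. Take $L>n^2$ early labels with intervals in $(0,\varepsilon)$, and $L$ late labels with intervals in $(t,t+\varepsilon)$. Let $P_k$ give mass $(1-p_k)/L$ to each early label and $p_k/L$ to each late one. With $F$ from Lemma 3.1, let $\Pi_a\in\mathcal P_s$ be the law of $(1-s)F+s\delta_{\tau+1}$. The survival function then equals $s+(1-s)p_\xi$ on $[\varepsilon,t]$.

A sample under $\Pi_a$ is obtained by independently replacing each $X_i$ by $\tau+1$ with probability $s$. So the law of a censored group does not depend on $a$. Draw $a$ uniformly. The past data are then independent of the key and the current problem.

Let $\mathcal E$ be the event that, in the current group, no lifetime is replaced, the labels are distinct, $C_i>\varepsilon$ for each early label, and $C_i>t+\varepsilon$ for each late label. On $\mathcal E$ nobody is censored. By Lemma 3.1(b), the Bayes estimator for $\Pi_a$ then equals $s+(1-s)p_\xi$ on $[\varepsilon,t]$.

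Let $Y$ be the number of late labels. The event $\mathcal E$ depends only on the labels and on independent variables. By Lemma 3.1(c), the law of $\xi$ given $\mathcal E$ and all the data is therefore its law given $Y$. Also
$$\mathrm P(\mathcal E\mid Y)\ge(1-s)^n(1-n^2/L)\,\bar G(\varepsilon)^n\,\bar G(t+\varepsilon)^Y.$$
Restricting (2.1) to $\mathcal E$ and $[\varepsilon,t]$, we obtain for every procedure and every $m$
$$\frac1Q\sum_aR_m(\Pi_a)\ge(1-s)^{n+2}(1-n^2/L)\,\bar G(\varepsilon)^n\,w[\varepsilon,t]\,V(\pi,\bar G(t+\varepsilon)).$$
There are finitely many keys, so the right side is a lower bound for $\max_a\limsup_mR_m(\Pi_a)$. Let $L\to\infty$ and $\varepsilon\to0$, and take the supremum over $\pi$ and $t$. □

The construction can also be carried out next to any given prior.

**Theorem 3.2.** *Let $G=\delta_\tau$, and let $\Pi_0$ be any prior with all lifetimes in $(0,\tau)$. Then every weak neighbourhood $\mathcal U$ of $\Pi_0$ satisfies $\rho_n(\mathcal U)\ge r(\Pi_0)$.*

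**Proof.** Partition $(0,\tau]$ into finitely many cells $(t_{l-1},t_l]$ of length at most $\varepsilon$ whose interiors have $w$-measure at most $\varepsilon$. For a vector $P$ of cell masses, let $S_P(t)$ be the total mass of the cells after the one containing $t$. Every distribution with cell masses $P$ satisfies
$$\int|S-S_P|\,dw\le\varepsilon. \tag{3.3}$$

Let $r^*(\pi)$ be the Bayes risk for estimating $S_P$ from the cells of $n$ observations when $P\sim\pi$. If $\pi_0$ is the law of the cell masses under $\Pi_0$, then (3.3) gives $r^*(\pi_0)\ge r(\Pi_0)-2\varepsilon$. The risk functions of $[0,1]$-valued rules are equicontinuous in $P$, so $r^*$ is weakly continuous. Choose a finitely supported $\pi$, with positive rational weights and cell masses, such that $r^*(\pi)\ge r(\Pi_0)-3\varepsilon$. We may take it within Prokhorov distance $\varepsilon$ of $\pi_0$ for the $\ell_1$ metric.

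Split the mass of each cell equally among $L$ labels whose intervals lie inside the cell. Let $\Pi_a$ be the priors of Lemma 3.1. Distributions with cell masses $P$ and $P'$ are within Lévy distance $\varepsilon+\|P-P'\|_1$. Hence all $\Pi_a$ lie in $\mathcal U$ when $\varepsilon$ is small.

The labels are distinct with probability at least $1-n^2/L$. In that case the Bayes estimator for $\Pi_a$ averages survival functions having the true cell masses $P$, so it satisfies (3.3). Under a uniform key, all the data are independent of $P$ given the cells of the current observations. Thus, for every procedure and every $m$,
$$\frac1Q\sum_aR_m(\Pi_a)\ge r^*(\pi)-2\varepsilon-\|w\|n^2/L.$$
Conclude as in Theorem 3.1, letting $L\to\infty$ and $\varepsilon\to0$. □

## 4. THE MINIMAX LIMITING REGRET

We now show that (3.2) has the right order. Below, $C$ denotes a universal constant whose value may change from line to line.

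**Theorem 4.1.** (minimax limiting regret) *Assume* **(C1)**–**(C3)** *and let $0\le s<1$.*

*(a) With $\kappa_n$ as in (2.6),*
$$2^{-12}(1-s)^{n+2}\frac{\kappa_n}n\ \le\ \rho_n(\mathcal P_s)\ \le\ C(1-s)^{n+2}\frac{\kappa_n}n .$$

*(b) If $w=\delta_t$, then*
$$V_n(1-G(t))\ \le\ \frac{\rho_n(\mathcal P_s)}{(1-s)^{n+2}}\ \le\ V_n(1-G(t))+\frac C{n^2}.$$

*(c) If $G(t)=0$ for $w$-almost every $t$, then*
$$\rho_n(\mathcal P_s)=\frac{(1-s)^{n+2}\,\|w\|}{4(1+\sqrt n)^2}.$$
*With $s=0$, this is also the value in the uncensored problem.*

**Corollary 4.1.** *(a) If $G$ and $w$ are fixed, and $w(0,t]\asymp t$ and $G(t)\asymp t^\beta$ as $t\to0$ for some $\beta>0$, then*
$$\rho_n(\mathcal P_0)\asymp n^{-1-\min(1,1/\beta)}.$$

*(b) Let $w=\delta_t$, and let $G$ vary with $n$ so that $G(t)\to0$. If $nG(t)\to\lambda<\infty$, then*
$$n\rho_n(\mathcal P_0)\to\max_{0\le p\le1}\,p(1-p)e^{-\lambda p}.$$
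*If $nG(t)\to\infty$, then $\rho_n(\mathcal P_0)\sim1/\{e\,n^2G(t)\}$.*

**Proof.** In (a), maximizing $t/(1+nt^\beta)$ gives $\kappa_n\asymp n^{-\min(1,1/\beta)}$. Part (b) follows from Theorem 4.1(b) and Lemma 2.2, since $n^{-2}$ is negligible relative to $V_n(1-G(t))$. □

The upper bounds use two constructions. The first leaves out one subject, chosen to be censored. Let $\mathcal E_t$ be the event that nobody in the current group is censored in $(0,t]$, and let $Y(t)=\#\{i:T_i>t\}$. Off $\mathcal E_t$, let $i^*$ be a censored subject with the smallest time. Tied censored subjects have identical records, so the choice among them is immaterial. For $d\in[0,1]^{n+1}$, define the moment rule
$$D_1(t)=\begin{cases}d_{Y(t)}&\text{on }\mathcal E_t,\\ M(t\mid Z_{-i^*})&\text{off }\mathcal E_t,\end{cases} \tag{4.1}$$
where $Z_{-i}$ is the current sample without subject $i$.

**Theorem 4.2.** *Let $t<\tau$ and $\gamma=1-G(t)$. The following hold for every prior.*

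*(a) $\mathrm E[\{D_1(t)-\widetilde S(t)\}^2;\mathcal E_t^c]\le C\gamma^{-4}n^{-2}$.*

*(b) If $d$ attains (1.1), then $\mathrm E[\{D_1(t)-\widetilde S(t)\}^2;\mathcal E_t]\le V_n(\gamma)$.*

*(c) If $d_y=y/n$, the expectation in (b) is at most $n^{-1}\mathrm E[S(t)\{1-q(t)\}^n]+4n^{-2}$.*

**Proof.** (a) The case $n=1$ is trivial, so let $N=n-1\ge1$. Write $C_i=G^{-1}(U_i)$ with independent uniform $U_i$. Adjoin $U_i$ to the record of every censored subject. This changes no posterior distribution, and we may take $i^*$ to be the censored subject with the smallest $U_i$.

For $0<x\le G(t)$, put
$$c=G^{-1}(x),\qquad\sigma=S(c),\qquad\theta=S(t),\qquad q_x=\int_0^xS(G^{-1}(x'))\,dx'.$$
Note that $\theta\le\sigma$. Let $B_x$ be the event that none of the first $N$ subjects is censored with $U_i<x$. Let $\mathrm E'$ and $\operatorname{Cov}'$ be conditional on their records, and let $\mu=\mathrm E'\sigma$.

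Given these records, subject $n$ is censored with $U_n\in dx$ with probability $\mu\,dx$. In that case $\widetilde S(t)=\mathrm E'(\theta\sigma)/\mu$, and deleting subject $n$ gives $\mathrm E'\theta$. By symmetry, with $0/0=0$,
$$\mathrm E[\{D_1(t)-\widetilde S(t)\}^2;\mathcal E_t^c]=n\int_0^{G(t)}\mathrm E\Big[1_{B_x}\frac{\operatorname{Cov}'(\theta,\sigma)^2}\mu\Big]dx. \tag{4.2}$$

We claim that, for any functions $a$ and $b>0$ of the $N$ records,
$$\frac{\operatorname{Cov}'(\theta,\sigma)^2}\mu\le272\,\mathrm E'\psi,\qquad\psi=\frac{(\theta-a)^4+(\sigma-b)^4}b. \tag{4.3}$$
If $\mu\ge b/2$, this follows from
$$\operatorname{Cov}'(\theta,\sigma)^2\le\mathrm E'(\theta-a)^2\,\mathrm E'(\sigma-b)^2\le\tfrac b2\,\mathrm E'\psi.$$
Suppose $\mu<b/2$. The covariance equals $\mathrm E'\{\sigma(\theta-\mathrm E'\theta)\}$. Since $0\le\theta\le\sigma$, the Cauchy–Schwarz inequality gives
$$\frac{\operatorname{Cov}'(\theta,\sigma)^2}\mu\le\mathrm E'\{\sigma(\theta-\mathrm E'\theta)^2\}\le\mathrm E'\sigma^3+\mu^3\le2\,\mathrm E'\sigma^3.$$
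Considering $\sigma\le2b$ and $\sigma>2b$ separately shows that $\sigma^3\le8b^3+8(\sigma-b)^4/b$. Also $\mathrm E'(\sigma-b)^4\ge(b-\mu)^4\ge b^4/16$. These two facts give (4.3).

Now let $Y'$ count the first $N$ subjects with $X_i>c$ and $U_i\ge x$, and let $Y''$ count those with $T_i>t$. Both are functions of the enlarged records. Given $F$ and $B_x$, they are binomial with $N$ trials and success probabilities
$$\frac{\sigma(1-x)}{1-q_x}\qquad\text{and}\qquad\frac{\theta\gamma}{1-q_x}.$$
Both probabilities are at most $\sigma$, because $1-q_x\ge1-x\ge\gamma$. Take
$$a=\frac{Y''}{N\gamma},\qquad b=\frac{Y'+1}{N(1-x)},\qquad h=\sigma+\frac1N.$$
A variable $Y\sim\mathrm{Bin}(N,p)$ satisfies
$$\mathrm E(Y-Np)^8\le C(1+Np)^4,\qquad \mathrm E(Y+1)^{-2}\le\min\{1,2/(Np)^2\}.$$
Hence, with norms conditional on $F$ and $B_x$,
$$\|a-\theta\|_8+\|b-\sigma\|_8\le C\gamma^{-1}\big(\sqrt{h/N}+\sigma q_x\big),\qquad\|1/b\|_2\le C/h.$$
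By the Cauchy–Schwarz inequality,
$$\mathrm E(\psi\mid F,B_x)\le C\gamma^{-4}h\,(N^{-2}+q_x^2).$$

Since $\mathrm P(B_x\mid F)=(1-q_x)^N$, the quantity (4.2) is at most $C\gamma^{-4}$ times the prior mean of
$$n\int_0^{G(t)}(1-q_x)^N\Big(\sigma+\frac1N\Big)(N^{-2}+q_x^2)\,dx .$$
In the part containing $\sigma$, substitute $dq_x=\sigma\,dx$. The resulting beta integrals give at most $3/N^2$. The other part is at most $10/N^2$, because $n/N\le2$ and $q^2(1-q)^N\le4/N^2$ on $[0,1]$. This proves (a).

(b) By the conditional Jensen inequality, we may replace $\widetilde S(t)$ by $\theta=S(t)$. Given $F$, a subject has $T_i>t$ with probability $\gamma\theta$. It is observed to die by time $t$ with probability at most $1-\theta$. Therefore
$$\mathrm P(\mathcal E_t,\ Y(t)=y\mid F)\le\binom ny(\gamma\theta)^y(1-\theta)^{n-y},$$
and (1.1) gives the bound.

(c) Again replace $\widetilde S(t)$ by $\theta$. Write $q=q(t)$, so that $\theta G(t)\le q\le G(t)$. Given $F$, the event $\mathcal E_t$ has probability $(1-q)^n$. Conditionally on it, $Y(t)\sim\mathrm{Bin}(n,p')$ with $p'=\gamma\theta/(1-q)$, and $0\le\theta-p'\le q/(1-q)$. For $n\ge2$,
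$$\mathrm E[\{Y(t)/n-\theta\}^2;\mathcal E_t\mid F]\le\frac{\theta(1-q)^n}n+q^2(1-q)^{n-2}\le\frac{\theta(1-q)^n}n+\frac4{n^2}.$$
For $n=1$ the claim is trivial. □

The second construction uses many censored subjects at once. Fix $u\in(0,\tau]$ with $G(u-)\le1/2$. Let $I$ be the set of subjects censored in $(0,u]$. Let $Y=\sum_iW_i(u)$ be the number known to survive beyond $u$, and put $b=Y/(8n)$. Define
$$H(t)=-\sum_{B\subsetneq I}(-b)^{|I|-|B|}\,\frac{M(t,T_B\mid Z_{I^c})}{M(T_I\mid Z_{I^c})}, \tag{4.4}$$
where an empty sum is zero. Every moment in (4.4) is available.

Let $D_2(t)$ be $H(t)$ truncated to $[0,1]$, and let $D_3(t)$ be $H(t)$ truncated to $[0,\min(1,4Y/n)]$. Both are moment rules.

**Theorem 4.3.** *Let $G(u-)\le1/2$. The following hold for every prior and every $t<\tau$.*

*(a) $e_{D_2}(t)\le4\,\mathrm E\exp\{-nG(u)S(u)/32\}$.*

*(b) If also $G(u)\ge1/2$ and $t\ge u$, then $e_{D_3}(t)\le Cn^{-2}$.*

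**Proof.** By (2.4) and (4.4),
$$\widetilde S(t)-H(t)=\frac{\mathrm E\big[S(t)\prod_{i\in I}\{S(c_i)-b\}\,\big|\,Z_{I^c}\big]}{M(c_I\mid Z_{I^c})}. \tag{4.5}$$
Here $c_i=T_i$ and $b$ are treated as constants inside the expectation. When we integrate the absolute value of (4.5) against (2.3), the denominator cancels. Moving the absolute value inside the expectation then replaces the likelihood factor $S(c_i)$ of each subject in $I$ by $|S(c_i)-b|$.

Write $\sigma=S(u)$, $g=G(u)$, $g_-=G(u-)$, $p=\sigma(1-g_-)$ and $b_y=y/(8n)$. Sum over $I$ and group the terms by the value of $Y$. For every function $\varphi\ge0$, this gives
$$\mathrm E\{\varphi(Y)|\widetilde S(t)-H(t)|\}\le\mathrm E\Big\{S(t)\sum_{y=0}^n\varphi(y)\Lambda_y\Big\},\qquad\Lambda_y=\binom ny\alpha_y^{\,y}\beta_y^{\,n-y}, \tag{4.6}$$
where
$$\alpha_y=\sigma(1-g)+(g-g_-)|\sigma-b_y|,\qquad\beta_y=1-p+\int_{(0,u)}\{|S(c)-b_y|-S(c)\}\,dG(c).$$
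The weight $\alpha_y$ accounts for subjects with $T_i>u$ and those censored at $u$. The weight $\beta_y$ accounts for deaths observed by time $u$ and subjects censored before $u$. Both are nonnegative.

If $y\le8n\sigma$, then $b_y\le\sigma\le S(c)$ for $c\le u$, so
$$\alpha_y=p-(g-g_-)b_y,\qquad\beta_y=1-p-g_-b_y.$$
Since $p\ge\sigma/2$, the Chernoff bound gives
$$\sum_{y<n\sigma/4}\Lambda_y\le\mathrm P\{\mathrm{Bin}(n,p)<n\sigma/4\}\le e^{-n\sigma/16}. \tag{4.7}$$
For $n\sigma/4\le y\le8n\sigma$ we have $b_y\ge\sigma/32$. The binomial theorem gives
$$\sum_{n\sigma/4\le y\le8n\sigma}\Lambda_y\le(1-g\sigma/32)^n\le e^{-ng\sigma/32}. \tag{4.8}$$
For $y>8n\sigma$ we have $\alpha_y\le b_y$ and $\beta_y\le1+b_y/2$. Hence
$$\Lambda_y\le\Big(\frac{en}y\Big)^y\Big(\frac y{8n}\Big)^ye^{y/16}\le e^{-y}\le e^{-4n\sigma}e^{-y/2}. \tag{4.9}$$

For (a), use $(D_2-\widetilde S)^2\le|H-\widetilde S|$ and take $\varphi=1$ in (4.6). Add (4.7)–(4.9), noting that $\sum_{y\ge1}e^{-y/2}<2$.

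For (b), take $\varphi(y)=4y/n$. Truncation is a contraction, so
$$(D_3-\widetilde S)^2\le2\varphi(Y)|H-\widetilde S|+2\{\widetilde S-\varphi(Y)\}_+^2.$$
Now $S(t)\le\sigma$ and $g\ge1/2$. By (4.6)–(4.9) and $\sum_{y\ge1}ye^{-y/2}<4$,
$$\mathrm E\{\varphi(Y)|H-\widetilde S|\}\le\mathrm E\Big(64\sigma^2e^{-n\sigma/64}+\frac{16\sigma}ne^{-4n\sigma}\Big)\le\frac C{n^2}.$$
Given $F$, the count $Y$ is $\mathrm{Bin}(n,p)$. By Jensen's inequality and (4.7),
$$\mathrm E\{\widetilde S-\varphi(Y)\}_+^2\le\mathrm E\{\sigma-\varphi(Y)\}_+^2\le\mathrm E(\sigma^2e^{-n\sigma/16})\le\frac C{n^2}.$$
This proves (b). □

The next lemma gives the dependence on $s$. For $\Pi\in\mathcal P_s$, write $S=s+(1-s)S'$ on $(0,\tau]$, and let $\Pi'$ be the law of $S'$. Its extension beyond $\tau$ plays no role.

**Lemma 4.1.** *Let $D'$ be a moment rule on $\mathcal P_0$. There is a moment rule $D$ on $\mathcal P_s$ such that, for every $\Pi\in\mathcal P_s$ and $t<\tau$,*
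$$e_D(t;\Pi)\le(1-s)^{n+2}e_{D'}(t;\Pi').$$

**Proof.** Regard each subject as cured with probability $s$, in which case it survives beyond $\tau$. Otherwise it is drawn from $S'$. Let $I$ now denote all censored subjects. An observed death has the same likelihood under $S$ and $S'$ apart from the constant factor $1-s$. So posteriors of $S'$ given deaths alone agree in the two models.

The posterior probability that nobody is cured is
$$\zeta=\frac{(1-s)^{|I|}\,\mathrm E\{\prod_{i\in I}S'(c_i)\mid Z_{I^c}\}}{M(c_I\mid Z_{I^c})},\qquad c_i=T_i.$$
Expand the numerator of (2.4) using $S=s+(1-s)S'$. Exactly one term has $|I|+1$ factors $S'$. Thus
$$\widetilde S(t)=K(t)+(1-s)\,\zeta\,\widetilde S'(t),$$
where $\widetilde S'$ is the Bayes estimator for $\Pi'$. Both $K(t)$ and $\zeta$ are linear combinations of available moments divided by $M(T_I\mid Z_{I^c})$. Let $D$ be $K+(1-s)\zeta D'$ truncated to $[0,1]$, with $D'$ evaluated at the moments of $\Pi'$.

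We check that $D$ is a moment rule. An available moment of $\Pi'$ given $Z_A$ equals
$$\frac{\mathrm E\{\prod_lS'(u_l)\prod_{i\in A\cap I}S'(c_i)\mid Z_{A\setminus I}\}}{\mathrm E\{\prod_{i\in A\cap I}S'(c_i)\mid Z_{A\setminus I}\}}.$$
This is a ratio of linear combinations of available moments of $\Pi$. If $\mathrm P$ and $\mathrm P'$ are the laws of $Z$ in the two models, then
$$\zeta\,d\mathrm P=(1-s)^n\,d\mathrm P'. \tag{4.10}$$
On $\{\zeta>0\}$, therefore, these denominators are a.s. positive and $D'$ is a.s. continuous in its moments. On $\{\zeta=0\}$, the product $\zeta D'$ is continuous because $D'$ is bounded; set $D'=0$ where it is undefined.

Finally, $\zeta^2\le\zeta$ and (4.10) give
$$e_D(t;\Pi)\le(1-s)^2\,\mathrm E\{\zeta(D'-\widetilde S')^2\}=(1-s)^{n+2}e_{D'}(t;\Pi').\qquad\square$$

**Proof of Theorem 4.1.** The lower bounds follow from Theorem 3.1. For (a) we also use Lemma 2.2(a). For (c) we use Theorem 1.1 and restrict the supremum in (3.2) to times with $G(t)=0$.

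For the upper bounds, (2.5) and Lemma 4.1 reduce the task to finding moment rules for $s=0$. Let $u=\inf\{x:G(x)\ge1/2\}$. Use $D_1(t)$ for $t<u$, where $1-G(t)>1/2$, and $D_3(t)$ for $t\ge u$.

With $d_y=y/n$, Theorems 4.2 and 4.3 and Lemma 2.3 give, for every prior,
$$\int e_D\,dw\le\frac1n\,\mathrm E\int S(1-q)^n\,dw+\frac{C\|w\|}{n^2}\le\frac{C\kappa_n}n.$$
This proves (a). Taking $d$ to attain (1.1) gives $e_D(t)\le V_n(1-G(t))+Cn^{-2}$, which proves (b).

If $G(t)=0$, then $t<u$ and $\mathcal E_t$ has probability one. Theorem 4.2(b) gives $e_D(t)\le V_n(1)$ with no remainder. This proves (c). The statement about the uncensored problem follows from the last sentence of Theorem 3.1. □

**Remark 4.1.** Averaging over the deleted subject does not attain these bounds. Consider the rule
$$\frac1n\sum_{i=1}^nM(t\mid Z_{-i}),$$
which is the analogue for $S(t)$ of the limiting rule of Ignatiadis et al. (2023).

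Let $G=\delta_\tau$, $w=\delta_t$, $n=2k$ and $\varepsilon=1/(4\sqrt n)$. Draw a fair sign $\xi$. Put mass $1/2+\xi\varepsilon$ beyond $\tau$, and spread the rest equally over $n^2$ labelled atoms in $(0,t)$. For each set of $k$ labels, share the bit $(1+\xi)/2$ additively modulo 2, and encode the shares as in Lemma 3.1.

The event of exactly $k$ deaths with distinct labels is independent of $\xi$. Its probability is at least
$$\tfrac12\binom{2k}k\big(\tfrac14-\varepsilon^2\big)^k\asymp n^{-1/2}.$$
On this event $\widetilde S(t)=1/2+\xi\varepsilon$. Deleting a censored subject leaves this value unchanged. Deleting a death hides the shared bit and gives a constant. The averaged rule therefore has conditional mean squared error at least $\varepsilon^2/4$, and regret at least a constant times $n^{-3/2}$.

This prior lies in $\mathcal P_{1/4}$. By Theorem 4.3(a), the rule $D_2$ with $u=\tau$ has regret at most $4e^{-n/128}$.

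## 5. CONCLUDING REMARKS

The procedures need little information. With $d_y=y/n$, the procedure based on $D_1$ uses no knowledge of $G$, a feature emphasized by Hong, Kim and Jung (2001). It attains the order $\kappa_n/n$ on $\mathcal P_0$ whenever $1-G$ is bounded away from zero on the support of $w$, with a constant depending on that bound. The procedure based on $D_2$ uses only $u$. When $u$ is a median of $G$, its limiting regret is at most $4\|w\|e^{-ns/64}$ on every $\mathcal P_s$ simultaneously. The procedure attaining the sharp factor $(1-s)^{n+2}$ uses $s$. Any of the estimators can be made nonincreasing by projection in $L_2(w)$, which does not increase the loss.

The lower bounds do not depend on discreteness. The finitely many possible atoms in Lemma 3.1 can be replaced by smooth densities on disjoint small intervals. The lower bounds also remain valid when past groups have sizes at most $n$, and the upper bounds need only infinitely many past groups of size $n$. If infinitely many past groups are larger than the current one, Lemma 2.1 estimates (2.4) itself and the regret tends to zero, as in Johns (1957). So with bounded group sizes, Theorem 4.1 describes the largest recurring size.

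Our results concern the survival function and the limit $m\to\infty$ for each fixed prior. We claim no rate in $m$ and no result for cumulative hazard loss. The universal constants have not been optimized, and the exact constant for fixed $G(t)>0$ is not determined. It also remains open how large the regret can be without censoring when the lifetime densities have a common upper bound.
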